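# Sharp Hellinger Entropy Asymptotics and a Limit Shape for the Polygonal Distributions

Claude

*Autonomous unpublished manuscript*

### Abstract

A polygonal density is a mixture of $g$ triangular densities on the unit interval. We prove that, when $g\to\infty$ and $g^2\epsilon\to0$, the number of Hellinger brackets of size $\epsilon$ needed to cover these densities is $e^{o(g)}\{c/(g^2\epsilon)\}^{2g-1}$, where $c=24.68\ldots$ is given in closed form. In the same range, we obtain the corresponding formulas for covering numbers and for the squared polygonal densities. Each class has a limit shape: deleting a fixed neighborhood of one explicit density reduces these numbers by a factor exponential in $g$. If $g\to\infty$ and $g=o(n^{1/5})$, it follows that the smallest penalty obtainable from the global entropy integral has order $(g/n)\log(n/g^5)$, and that the minimax redundancy is asymptotic to $g\log(n/g^5)$.

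## 1 Introduction

Entropy bounds are the usual route to convergence rates and model selection penalties for maximum likelihood estimators (cf. Massart (2007, Ch. 7)). To know how far this route leads for a given model, one needs a lower bound that matches the upper bound.

For bounded concave functions on an interval, the $\mathcal L_2$ entropy has order $\epsilon^{-1/2}$, with or without bracketing. This goes back to Bronshtein (1976), Gao (2008), and Dryanov (2009); see Gao & Wellner (2017) for the history. For mixtures of $g$ parametric components, the method of Genovese & Wasserman (2000) gives bounds of order $g\log(1/\epsilon)$. Local complexities have been studied by Gassiat & van Handel (2014) for smooth location mixtures, and by Shen et al. (2020) for convex piecewise-linear regression. For the polygonal distributions, Nguyen & McLachlan (2017) sought an entropy bound that reflects the number of components, and obtained $O(g\epsilon^{-1/2})$. All of these results leave constant factors unspecified. We know of no result that identifies the leading term of the polygonal entropy as $g$ grows. We determine both that term and the next.

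Let $G(x,t)=x(1-t)-(x-t)_+$. The triangular density with mode $t\in(0,1)$ is $\tau_t(x)=2G(x,t)/\{t(1-t)\}$, while $\tau_0(x)=2(1-x)$ and $\tau_1(x)=2x$. For $p\in\{1,2\}$, put

$$\mathcal P_g=\Big\{\sum_{j=1}^g\pi_j\tau_{t_j}:\pi_j\ge0,\ t_j\in[0,1]\Big\},\qquad \mathcal P_{g,p}=\Big\{f\in\mathcal P_g:\int_0^1f^p=1\Big\}.$$

The densities $f^p$, for $f\in\mathcal P_{g,p}$, are the polygonal densities when $p=1$, and the squared polygonal densities of Nguyen & McLachlan (2017, Sec. 3) when $p=2$. A component with $0<t_j<1$ can be written as $s_jG(\cdot,t_j)$, where $s_j\ge0$ is the drop in slope at $t_j$.

For a class $\mathcal E$, let $N_B(\mathcal E,\epsilon)$ be the least number of brackets $[l,u]$ with $\|u-l\|_2\le\epsilon$ that cover $\{f^{p/2}:f\in\mathcal E\}$. Define $N_C(\mathcal E,\epsilon)$ likewise, using $\mathcal L_2$ balls of radius $\epsilon$. Let

$$\varpi=2\int_0^1(1-z^4)^{-1/2}\,\mathrm dz=2.622\ldots$$

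be the lemniscate constant, and let $\kappa=1.199\ldots$ be the positive root of $\kappa\tanh\kappa=1$. For $\bullet\in\{B,C\}$, set

$$a_B=\kappa^2,\qquad a_C=2\sqrt3\,\pi e,\qquad c_{\bullet,p}=\frac{p\,\varpi^2}{p+1}\Big(\frac{e^5}{2a_\bullet}\Big)^{1/2}.$$

Our main result is that, whenever $g\to\infty$ and $g^2\epsilon\to0$,

$$\log N_\bullet(\mathcal P_{g,p},\epsilon)=(2g-1)\log\frac{c_{\bullet,p}}{g^2\epsilon}+o(g).\tag{1}$$

We first solve an isoperimetric problem, which supplies $\varpi$ and the limit shape. We then find the bracket that holds the largest area of affine functions, which supplies $\kappa$. Next we prove the lower and upper bounds in (1). Lastly, we draw consequences for model selection.

The plan of counting polygons block by block and then optimizing a curvature integral comes from work on convex lattice polygons and random convex polygons (Vershik, 1994; Bárány, 1995, 1999). There, the integral is the affine perimeter. Ours is a weighted form of $\int|f''|^{2/5}$, which is familiar from free-knot approximation (McClure, 1975).

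## 2 An Extremal Concave Density

Let $w(y)=p^2y^{p-2}/4$ be the squared derivative of $y^{p/2}$. Let $\mathcal C$ be the class of non-zero, non-negative, continuous, and concave functions on $[0,1]$. With $f''$ taken almost everywhere, define

$$A(f)=\int_0^1\{w(f)\,f''^2\}^{1/5}\,\mathrm dx,\qquad A_p^5=27\varpi^4\Big(\frac p{p+1}\Big)^2.$$

Note that $c_{\bullet,p}^2=e^5A_p^5/(54a_\bullet)$.

Put $\psi(y)=(y^{-4(p+1)/3}-1)^{-1/2}$. Let $f_p$ be the function, symmetric about $1/2$ and with $\int f_p^p=1$, for which $y=f_p(x)/f_p(1/2)$ solves

$$\int_0^y\psi=2x\int_0^1\psi,\qquad 0\le x\le1/2.$$

Since $\psi$ increases from $0$ to $\infty$, the function $f_p$ is strictly concave and has a locally absolutely continuous derivative on $(0,1)$. It vanishes at both end points, so $f_p(x)=\int_0^1G(x,t)|f_p''(t)|\,\mathrm dt$.

**Proposition 1.** *Every $f\in\mathcal C$ satisfies $A(f)^5\le A_p^5\int f^p$, with equality for $f_p$. Any sequence in $\mathcal C$ along which $\int f^p=1$ and $A(f)\to A_p$ converges uniformly to $f_p$.*

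*Proof.* By homogeneity, rescale so that $\max f=1$. Let $A_-$ and $m_-$ be the contributions to $A(f)$ and $\int f^p$ from the interval on which $f$ strictly increases. Define $A_+$ and $m_+$ likewise for the interval on which it strictly decreases.

On the first interval, put $\beta=(p+1)/3$, $z=f^\beta$, and $r=(f')^{-1/2}$, using the right derivative. Then $r$ is non-decreasing, and

$$w(f)f''^2=p^2\beta^{-3}\,r'^2z'^3$$

almost everywhere. Write $R(z)$ for $r$ as a function of $z$, extended by zero below $f(0)^\beta$. Put

$$W(z)=(1-z^4)^{3/4},\qquad R_*(z)=z(1-z^4)^{-1/4},$$

so that $-W'=3z^2R_*$. In $\mathcal L_2([0,1],z^2\mathrm dz)$, we have $\|R\|^2=\beta m_-$ and $\|R_*\|^2=\varpi/6$. The latter follows by integrating the derivative of $z(1-z^4)^{1/2}$.

Since $W(1)=0$, Fubini's theorem gives $\int W(z)r'\,\mathrm dx\le3\langle R,R_*\rangle$. Also, $\int W(z)^{-2/3}z'\,\mathrm dx\le\varpi/2$. The Hölder and Cauchy–Schwarz inequalities now yield

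$$A_-^5\le p^2\beta^{-3}\cdot9\langle R,R_*\rangle^2(\varpi/2)^3\le A_p^5m_-/16.$$

The same holds for $A_+$. The asserted inequality follows from $(m_-^{1/5}+m_+^{1/5})^5\le16(m_-+m_+)$. For $f_p$ we have $m_-=m_+$ and $R\propto R_*$. Since $R_*(0)=0$ and $WR_*'=W^{-2/3}$, every step is then an equality.

Now take a sequence as in the statement, rescaled to have maximum one. Its integrals $\int f^p$ lie in $[1/(p+1),1]$, so it suffices to treat a subsequence along which they tend to some $2m>0$. Asymptotic equality forces $m_\pm\to m$, and hence the length of $\{f=1\}$ tends to zero. It also forces $R\to bR_*$ on both sides, where $b^2=6\beta m/\varpi$.

Monotonicity bounds $R$ uniformly near zero. Thus the inverse of each side, $y\mapsto\int_0^yR(v^\beta)^2\,\mathrm dv$, converges uniformly to $b^2\int_0^y\psi$. The total length is one, so $b^2\int_0^1\psi=1/2$. Inverting and restoring the normalization completes the proof. □

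*Remark* 1. Near zero, $f_1(x)$ has order $x^{3/7}$. Up to a scaling of the axes, the graph of $f_2$ is an arch of the rectangular elastica, $\mathrm dx/\mathrm dy=y^2(1-y^4)^{-1/2}$.

## 3 Brackets and Balls of Affine Functions

We treat the two entropies together, writing $N=N_\bullet$, $a=a_\bullet$, and $c=c_{\bullet,p}$. Say that a set of functions has *size* at most $\delta$ if it lies in a bracket with $\|u-l\|_2\le\delta$ (case $B$), or in a ball of radius $\delta$ (case $C$). In either case:

- Size is subadditive under sums of sets.
- Squared size is subadditive over a partition of the domain.
- Size is not increased by a pointwise, non-decreasing, 1-Lipschitz map.

Identify an affine function with its intercept and slope in $\mathbb R^2$. Area in this plane is unchanged by a shift of the variable $x$.

**Lemma 1.** *On an interval of length $h$, the affine functions in a bracket with $\|u-l\|_2\le\delta$ form a set of area at most $\kappa^2\delta^2/h^2$. Equality holds for some bracket of the form $[-u,u]$.*

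*Proof.* By scaling, take the interval to be $[-1,1]$. Let $K$ be the set in question and let $K_0=(K-K)/2$. The Brunn–Minkowski inequality gives $|K|\le|K_0|$.

The function $q(x)=\sup_{\ell\in K_0}\ell(x)$ is convex, and $0\le q\le(u-l)/2$. Any affine $\ell$ with $|\ell|\le q$ has slope at most $D=\{q(1)+q(-1)\}/2$ in absolute value. This includes every member of $K_0$, and so $|q'|\le D$. By convexity,

$$\min_{|x|\le1}\{q(x)-bx\}=D-\frac12\int_{-1}^1|q'-b|.$$

For a slope $b\in[-D,D]$, the intercepts allowed by $|\ell|\le q$ therefore fill an interval of length $2D-\int\max(|q'|,|b|)\ge0$. Integrating over $b$ gives

$$|K_0|\le|\{\ell:|\ell|\le q\}|=2D^2-\int q'^2.$$

Let $v(x)=\kappa\tanh\kappa x$, so that $v(\pm1)=\pm1$ and $v'=\kappa^2-v^2$. Then

$$2D^2\le q(1)^2+q(-1)^2=\int(vq^2)'=\int\{\kappa^2q^2+q'^2-(q'-vq)^2\}.$$

Hence $|K|\le\kappa^2\int q^2\le\kappa^2\delta^2/4$.

If $q$ is a positive multiple of $\cosh\kappa x$, then $q$ is convex, $|q'|\le D$, and $q'=vq$. The same calculation shows that $[-q,q]$ attains the bound. □

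Given intervals $I_1,\dots,I_k$ of lengths $h_j>0$, regard a list of affine functions $(\ell_1,\dots,\ell_k)\in\mathbb R^{2k}$ as one function on the disjoint union of the $I_j$. For $T\ge1$, put $e_T=\{e(T+1)\}^{1/T}$, which tends to one as $T\to\infty$.

**Lemma 2.** *(i) A set of lists of size at most $\sqrt k\,\delta$ has volume at most $\prod_j(a\delta^2/h_j^2)$.*

*(ii) There is an origin-symmetric convex body $K$ of size at most $\sqrt k\,\delta$, with volume at least $(ek)^{-1}\prod_j\{a\delta^2/(e_Th_j^2)\}$, on which $\sup_{I_j}|\ell_j|\le2T\delta h_j^{-1/2}$ for all $j$.*

*Proof.* In case $B$, part (i) follows from Lemma 1 and the arithmetic–geometric mean inequality. For (ii), take the product of the extremal sets of Lemma 1.

In case $C$, the Gram determinant of $(1,x)$ on $I_j$ is $h_j^4/12$. The ball of radius $\sqrt k\,\delta$ thus has volume

$$\frac{k^k}{k!}\prod_j\frac{2\sqrt3\,\pi\delta^2}{h_j^2},$$

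which proves (i). For (ii), intersect the centered ball with the constraints $y_j\le T$, where $y_j=\|\ell_j\|_{\mathcal L_2(I_j)}^2/\delta^2$. Under the uniform law on the ball, $y$ is uniform on the simplex $\{y\ge0:\sum y_j\le k\}$. That simplex is covered by $\binom{k+\lfloor k/T\rfloor}{k}\le e_T^k$ translates of its intersection with $[0,T]^k$. Finally, $k^k/k!\ge e^k/(ek)$.

In both cases, the uniform bound follows from $\sup_{I_j}|\ell_j|\le2h_j^{-1/2}\|\ell_j\|_{\mathcal L_2(I_j)}$. □

The following result converts volumes into coverings.

**Lemma 3** (Rogers & Zong, 1997). *If $Q$ and $K$ are convex bodies in $\mathbb R^d$, $d\ge2$, then $Q$ can be covered by at most $Cd^2|Q-K|/|K|$ translates of $K$, where $C$ is an absolute constant.*

We apply it to the components whose modes lie in a single half-open interval $J$ of length $H$. A *configuration* consists of points $t_1\le\dots\le t_k$ in $J$ and numbers $s_j\ge0$ with $\sum s_j\le S$. Associate with it the functions

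$$\phi(x)=\sum_js_j(x-t_j)_+,\qquad \ell(x)=\sum_js_j(x-t_j).$$

**Lemma 4.** *Let $k,M\ge1$ be integers, $T\ge1$, and $S,\delta>0$. The configurations can be divided into at most*

$$Ck^3\left[\frac{2e_T}{a}\Big(\frac{H^{3/2}S}{\delta M^{5/2}}+16T\Big)^2\right]^k\binom{M+2k}{2k}\binom{M+3k}{3k}$$

*classes. Within each class, the functions $\phi$ have size at most $\sqrt k\,\delta$ on $J$, and any two of the functions $\ell$ differ by at most $4T\delta(M/H)^{1/2}$ on a subinterval of $J$ of length $H/M$.*

*Proof.* By shifting and scaling the axes, assume that $J=[0,M)$ and $S=M$. Fix the integers $u_j=\lfloor t_j\rfloor$ and $v_j=\lfloor s_j\rfloor$. Put $u_{k+1}=M-1$, and let $I_j=[u_j,u_{j+1}+1]$, which has integer length $h_j\ge1$.

Let $\ell_0=0$ and $\ell_j=\sum_{i\le j}s_i(x-t_i)$. On $J$, we have

$$\phi(x)=\max\big(\{0\}\cup\{\ell_j(x):x\in I_j\}\big).\tag{2}$$

Describe the increment $d_j=\ell_j-\ell_{j-1}$ by the coordinates $(-d_j(u_j),d_j(u_j+1))$. This is a volume-preserving linear change of variables on $\mathbb R^{2k}$. The two coordinates are non-negative, and their sum lies in $[v_j,v_j+1]$. Let $Q$ be the convex body defined by these constraints.

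Take $K$ from Lemma 2(ii). The interval $[u_j,u_j+1]$ lies in $I_j$ and, for $j>1$, in $I_{j-1}$. Subtracting a member of $K$ therefore changes each coordinate by at most $4T\delta$. Computing the areas of the enlarged trapezoids gives

$$|Q-K|\le\prod_j\frac{(v_j+1+16T\delta)^2-v_j^2}{2}\le(1+16T\delta)^{2k}\prod_j(v_j+1).$$

By Lemma 3, $Q$ is covered by at most

$$Ck^3\{e_T(\delta^{-1}+16T)^2/a\}^k\prod_j(v_j+1)h_j^2$$

translates of $K$. Each translate defines a class. The maximum in (2) is monotone and 1-Lipschitz for the Euclidean norm, so the functions $\phi$ in a class have size at most $\sqrt k\,\delta$. The assertion about $\ell=\ell_k$ holds on $I_k$.

It remains to sum over the integers. The $h_j$ determine the $u_j$, and we have $\sum v_j\le M$ and $\sum(h_j-1)\le M$. Taking the coefficients of $x^M$ in $(1-x)^{-2k-1}$ and $(1-x)^{-3k-1}$ gives

$$\sum_v\prod_j(v_j+1)\le\binom{M+2k}{2k},\qquad\sum_h\prod_jh_j(h_j+1)\le2^k\binom{M+3k}{3k}.$$

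This proves the count. □

## 4 A Lower Bound for the Hellinger Entropy

Throughout this section and the next, $g\to\infty$ and $\Lambda=1/(g^2\epsilon)\to\infty$. We need two elementary facts. Since $2\min(x,1-x)\le\tau_t(x)\le2$, every $f\in\mathcal P_g$ with $1/2\le\int f^p\le1$ satisfies $1/2\le\sum\pi_j\le1$ and

$$\min(x,1-x)\le f(x)\le2.\tag{3}$$

Next, write $\operatorname{logit}t=\log\{t/(1-t)\}$. Logarithmic differentiation shows that if $|\operatorname{logit}t-\operatorname{logit}t'|\le\gamma$, then

$$G(x,t)\le e^\gamma G(x,t')\quad\text{and}\quad f(t)\le e^\gamma f(t')\tag{4}$$

for every non-negative mixture $f$ of triangular densities, including $f_p$.

We now construct a large family of polygons. Fix a small $\eta>0$. In this section, the constants $C$ may depend on $\eta$, while the constants in $O(\eta)$ are absolute.

Choose consecutive blocks $J_1,\dots,J_L$ in a compact part of $(0,1)$, each of logit length $\eta$, which together carry at least $(1-\eta)A_p$ of the integral $A(f_p)$. Put $F=e^\eta f_p$ and

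$$H_i=|J_i|,\qquad S_i=\int_{J_i}|f_p''|,\qquad w_i=\inf_{J_i}w(F),\qquad B_i=(w_iH_i^3S_i^2)^{1/5}.$$

By (4) and Hölder's inequality, $B=\sum B_i\ge(1-O(\eta))A_p$. Choose integers $k_i=gB_i/B+O(1)$ with sum $g$.

Divide each block into $M=\lceil g/\eta\rceil$ equal *slots*. A *pattern* $\sigma$ is a choice of $k_i$ slots in each $J_i$. Let $\mathcal Q_\sigma$ consist of the functions $f=\sum_{j=1}^gs_jG(\cdot,t_j)$ such that:

- The point $t_j$ lies in the $j$th chosen slot, at least $\eta$ slot lengths from both of its ends.
- The numbers $s_j$ belonging to $J_i$ are each at least $\eta S_i/g$, and have sum at most $S_i$.

Let $\mathcal Q=\bigcup_\sigma\mathcal Q_\sigma$. By (4) and the integral representation of $f_p$, every $f\in\mathcal Q$ satisfies $f\le F$.

Let $I_j$ be the run of unchosen slots that follows the $j$th chosen slot within its block $J_{i(j)}$, and let $h_j\ge0$ be its length. Define a measure on $\mathcal Q$ by putting

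$$\mathrm d\nu=\prod_{j=1}^gw_{i(j)}h_j^2\,s_j\,\mathrm ds_j\,\mathrm dt_j$$

on each $\mathcal Q_\sigma$. To find its total mass, we use the identities

$$\sum_{n_0+\dots+n_k=M-k}\ \prod_{j=1}^kn_j(n_j-1)=2^k\binom M{3k},\qquad\int_{s\ge0,\ \sum s_j\le S}\prod_{j=1}^ks_j\,\mathrm ds=\frac{S^{2k}}{(2k)!}.$$

Here $n_j\ge0$ counts the slots in a run. After shifting each $s_j$ by its lower limit, we obtain

$$\nu(\mathcal Q)\ge\prod_i\Big\{\frac{2(1-2\eta)(1-\eta)^2B_i^5}{M^3}\Big\}^{k_i}\frac{\binom M{3k_i}}{(2k_i)!}.$$

Since $k_i\le\eta M$, Stirling's formula yields

$$\nu(\mathcal Q)\ge e^{-O(\eta)g-o(g)}\Big(\frac{e^5A_p^5}{54g^5}\Big)^g.\tag{5}$$

We next bound the mass of a single bracket or ball. Put $\epsilon'=(e^\eta+2\eta)\epsilon$, and let $E$ be the set of $f\in\mathcal Q$ for which $f^{p/2}$ lies in a given bracket or ball of size $\epsilon'$. Let $\omega(x)$ equal $w_i$ on $J_i$ and $\inf w(F)>0$ elsewhere. The map

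$$v\mapsto\omega(x)^{1/2}\min\{v_+,F(x)^{p/2}\}^{2/p}$$

is non-decreasing and 1-Lipschitz. Hence $\{\omega^{1/2}f:f\in E\}$ has size at most $\epsilon'$.

Suppose that $f,\tilde f\in E$ have patterns $\sigma$ and $\tilde\sigma$. On a slot in $\sigma\setminus\tilde\sigma$, the function $\tilde f$ is affine, while $f$ has a slope drop of at least $1/(Cg)$, at distance at least $1/(Cg)$ from both ends. The squared distance from $s(x-t)_+$ to the affine functions on $[t-d,t+d]$ is $s^2d^3/24$. Each such slot therefore contributes at least $1/(Cg^5)$ to $\|f-\tilde f\|_2^2$, and so

$$|\sigma\setminus\tilde\sigma|\le C\epsilon^2g^5=o(g).$$

There are only $O(g)$ slots. Thus $E$ meets at most $e^{o(g)}$ of the sets $\mathcal Q_\sigma$.

Fix one of them. We may assume that all $h_j>0$, since its mass is otherwise zero. The successive affine pieces of $f$ are $\ell_0=bx,\ \ell_1,\dots,\ell_{g-1},\ \ell_g=b'(1-x)$, with $\ell_{j-1}-\ell_j=s_j(x-t_j)$. The linear map from $(b,\ell_1,\dots,\ell_{g-1},b')$ to these $g$ increments has determinant $\pm1$. Consequently,

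$$\prod_{j=1}^gs_j\,\mathrm ds_j\,\mathrm dt_j=\mathrm db\,\mathrm db'\prod_{j=1}^{g-1}\mathrm d\ell_j.$$

On $E$, each of $b$ and $b'$ ranges over an interval of length at most $C\epsilon'$, because the outer pieces occupy fixed neighborhoods of $0$ and $1$. Apply Lemma 2(i) to the functions $w_{i(j)}^{1/2}\ell_j$ on the disjoint intervals $I_1,\dots,I_{g-1}$. This gives

$$\nu(E\cap\mathcal Q_\sigma)\le C\epsilon'^2\Big(\frac{a\epsilon'^2}{g-1}\Big)^{g-1}.$$

Hence $\nu(E)\le e^{o(g)}(a\epsilon'^2/g)^g$. Comparing with (5), we obtain

$$N(\mathcal Q,\epsilon')\ge e^{-O(\eta)g-o(g)}(c\Lambda)^{2g}.$$

Finally, we normalize. Each $f\in\mathcal Q$ satisfies $f^{p/2}=\lambda\bar f^{p/2}$, for some $\bar f\in\mathcal P_{g,p}$ and $0<\lambda\le e^\eta$. By (3), $0\le\bar f^{p/2}\le2$. Dividing the range of $\lambda$ into intervals of length $\eta\epsilon$ therefore shows that

$$N(\mathcal Q,\epsilon')\le C\epsilon^{-1}N(\mathcal P_{g,p},\epsilon).$$

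Since $\epsilon^{-1}=g^2\Lambda$ and $\eta$ is arbitrary, we have proved the following bound.

**Proposition 2.** *If $g\to\infty$ and $g^2\epsilon\to0$, then $N(\mathcal P_{g,p},\epsilon)\ge e^{-o(g)}(c\Lambda)^{2g-1}$.*

## 5 The Matching Upper Bound and the Limit Shape

For fixed $\rho\ge0$, let $\mathcal E_\rho=\{f\in\mathcal P_{g,p}:\|f-f_p\|_\infty\ge\rho\}$, and put

$$\bar A_\rho=\sup\Big(\{1\}\cup\Big\{A(f):f\in\mathcal C,\ \int f^p=1,\ \|f-f_p\|_\infty\ge\rho/2\Big\}\Big).$$

By Proposition 1, $\bar A_0=A_p$, and $\bar A_\rho<A_p$ when $\rho>0$.

**Proposition 3.** *If $g\to\infty$ and $g^2\epsilon\to0$, then $N(\mathcal E_\rho,\epsilon)\le e^{o(g)}(c\Lambda)^{2g-1}(\bar A_\rho/A_p)^{5g}$.*

*Proof.* We first cover the larger class

$$\mathcal E'=\{\lambda^{2/p}f:f\in\mathcal E_\rho,\ 1-1/g\le\lambda\le1\},$$

to which (3) applies for large $g$. Fix a representation of each member with exactly $g$ components, allowing zero weights. Set

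$$\gamma=g^{-1/2},\qquad\eta=\max(\Lambda^{-1/5},g^{-1}),\qquad T=1/\eta,\qquad\xi=\epsilon/g^2.$$

Take $g^{-14}=x_0<\dots<x_L=1-g^{-14}$ with logit spacings in $[\gamma/2,\gamma]$. Put $J_i=[x_{i-1},x_i)$ and $H_i=|J_i|$. Then $L=O(\sqrt g\log g)$, so a factor of $g^{O(1)}$ per block costs only $e^{o(g)}$ in total.

*Step 1: types.* The *type* of $f$ records:

- the numbers $k_i$ of modes in the blocks $J_i$, and the numbers in the two end intervals;
- for each $i$, the least positive multiple $S_i$ of $g^{-2}$ with $S_i\ge S_i^\circ:=\sum_{t_j\in J_i}s_j$;
- for each $i$, the largest integer power $y_i$ of $e^\gamma$ with $y_i\le\inf_{J_i}f$.

Each entry has $g^{O(1)}$ possible values, so there are $e^{o(g)}$ types. Fix a type, and put $w_i=w(y_i)$ and $B_i=(w_iH_i^3S_i^2)^{1/5}$. By (3), we have $w_i\ge1/8$ and $w_iH_i\le C$.

Take any $f$ of this type. Form $\tilde f\in\mathcal C$ by replacing its components in each $J_i$ by $(S_i^\circ/H_i)\int_{J_i}G(\cdot,t)\,\mathrm dt$. By (4), $e^{-\gamma}f\le\tilde f\le e^\gamma f$. In the interior of $J_i$, we have $\tilde f\le e^{3\gamma}y_i$ and $\tilde f''=-S_i^\circ/H_i$. Moreover, $\int\tilde f^p\to1$ and $\|\tilde f-f_p\|_\infty\ge\rho-o(1)$. Therefore, uniformly over types,

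$$\sum_iB_i\le e^\gamma A(\tilde f)+CLg^{-4/5}\le\bar A_\rho+o(1).\tag{6}$$

*Step 2: interior components.* Apply Lemma 4 to each block with $k_i\ge1$, taking

$$M_i=\lceil gB_i/\eta\rceil,\qquad\delta_i=\epsilon/(gw_i)^{1/2}.$$

The expression in square brackets in that lemma is then at most

$$\Gamma:=\frac{2e_T}a(\eta^{5/2}\Lambda+16T)^2=(1+o(1))\frac{2\eta^5\Lambda^2}a.$$

Here we used $T\to\infty$, $T\le\Lambda^{1/5}$, and $\eta^{5/2}\Lambda\ge\Lambda^{1/2}$.

Let $\phi^{(i)}$ and $\ell^{(i)}$ be the functions associated with block $i$. The quantities $T$, $M_i$, and $H_i^{-1}$ are at most $g^{O(1)}$, so the two coefficients of $\ell^{(i)}$ vary by at most $\epsilon g^{O(1)}$ within a class. Subdivide each class into $g^{O(1)}$ parts, on which they vary by at most $\xi$.

The components of this block sum to $x\ell^{(i)}(1)-\phi^{(i)}(x)$. To the left of $J_i$ we have $\phi^{(i)}=0$, and to the right we have $\phi^{(i)}=\ell^{(i)}$.

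*Step 3: components near the ends.* A component with $t_j<x_0$ equals $\alpha_j\{m_j(x)-x\}$, where

$$\alpha_j=2\pi_j/(1-t_j)\le4,\qquad m_j(x)=\min(x/t_j,1),$$

and $m_j=1$ if $t_j=0$. Record $\sqrt{t_j}$ to within $\xi$, and $\sqrt{\alpha_j}$ to within $\xi/\sqrt{x_0}$. For large $g$, the number of choices per component is at most $(1+2\Lambda g^{-3})^2\le\Gamma$.

At a further total cost of $g^{O(1)}$, record $\sum_{t_j<x_0}\alpha_j$ to within $\xi$. To the right of $x_0$, these components sum to $(\sum\alpha_j)(1-x)$. Treat the other end by reflection.

*Step 4: the size of a class.* Consider the functions of the fixed type that agree in all the data of Steps 2 and 3.

On $J_i$, each equals $-\phi^{(i)}$ plus an affine function whose values vary by at most $CL\xi$ over the class. The map $y\mapsto\max(y,y_i)^{p/2}$ is non-decreasing and $w_i^{1/2}$-Lipschitz. Since $w_iH_i\le C$, the functions $f^{p/2}$ have size at most $\epsilon(k_i/g)^{1/2}+CL\xi$ on $J_i$.

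On $[0,x_0]$, we have $f=\sum_{t_j<x_0}\alpha_jm_j+bx$, where $b$ varies by at most $CL\xi$. On this interval $m_j\ge2x$, so that $\alpha_jm_j\le2f$. Also $x\le f\le2$. For two members $f,\hat f$ of the class, division of $f-\hat f$ by $f^{1/2}+\hat f^{1/2}$ gives

$$|f^{p/2}-\hat f^{p/2}|\le C\sum_j\big|(\alpha_jm_j)^{1/2}-(\hat\alpha_j\hat m_j)^{1/2}\big|+C|b-\hat b|.$$

The function $\min(\sqrt x/r,1)$ is monotone in $r$, and its $r$-derivative has $\mathcal L_2$ norm at most $2^{-1/2}$. Thus each summand is bounded, throughout the class, by a single function with $\mathcal L_2[0,x_0]$ norm at most $3\xi$. The size on this interval is therefore at most $Cg\xi$. The same holds at the other end.

Combining the intervals, the size on $[0,1]$ is at most

$$\epsilon+CL^{3/2}\xi+Cg\xi\le(1+C/g)\epsilon.$$

*Step 5: the number of classes.* Let $M=\sum M_i$. By (6), $M+3g\le(g/\eta)(\bar A_\rho+o(1))$. For $r=2,3$, Vandermonde's identity gives

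$$\prod_i\binom{M_i+rk_i}{rk_i}\le\binom{M+rg}{rg}.$$

The number of classes, over all types, is consequently at most

$$e^{o(g)}\Gamma^g\frac{(g\bar A_\rho/\eta)^{5g}}{(2g)!(3g)!}\le e^{o(g)}(c\Lambda)^{2g}(\bar A_\rho/A_p)^{5g}.$$

Within a class, $\lambda=\|f^{p/2}\|_2$ varies by at most $C\epsilon$. Averaging over $[1-1/g,1]$, some value of $\lambda$ occurs in at most a fraction $Cg\epsilon=C/(g\Lambda)$ of the classes. After rescaling, these classes cover $\mathcal E_\rho$ and have size at most $(1+C/g)\epsilon$. Replacing $\epsilon$ by $\epsilon/(1+C/g)$ changes $\Lambda^{2g-1}$ by a bounded factor, and completes the proof. □

Propositions 2 and 3 together give the main result.

**Theorem 1.** *Let $p\in\{1,2\}$ and $\bullet\in\{B,C\}$, and suppose that $g\to\infty$ and $g^2\epsilon\to0$. Then*

$$\log N_\bullet(\mathcal P_{g,p},\epsilon)=(2g-1)\log\frac{c_{\bullet,p}}{g^2\epsilon}+o(g).$$

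*Furthermore, for each fixed $\rho>0$ there is a $b_\rho>0$ such that, eventually,*

$$N_\bullet\big(\{f\in\mathcal P_{g,p}:\|f-f_p\|_\infty\ge\rho\},\epsilon\big)\le e^{-b_\rho g}\,N_\bullet(\mathcal P_{g,p},\epsilon).$$

*Remark* 2. Numerically, $c_{B,1}=24.68\ldots$ and $c_{C,1}=5.444\ldots$. Passing to the squared family multiplies each constant by exactly $4/3$. The theorem also measures the loss in the standard inequality $N_C(\epsilon)\le N_B(2\epsilon)$. For both families, in the range of the theorem,

$$\{N_B(2\epsilon)/N_C(\epsilon)\}^{1/g}\to\frac{\sqrt3\,\pi e}{2\kappa^2}=5.138\ldots.$$

*Remark* 3. The theorem holds along every admissible sequence. Hence there are constants $g_0$ and $\lambda_0>0$ such that the error in (1) is at most $g$ whenever $g\ge g_0$ and $g^2\epsilon\le\lambda_0$. Monotonicity in $g$ and $\epsilon$ then gives

$$\log N_B(\mathcal P_{g,1},\epsilon)\le Cg\log\{e+1/(g^2\epsilon)\}$$

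for all $g\ge1$ and $\epsilon>0$. For small $\epsilon$ and $g\ge\epsilon^{-1/2}$, monotonicity also gives a lower bound of order $\epsilon^{-1/2}$. This matches the upper bound for all bounded concave functions (Doss & Wellner, 2016, Prop. 4.1). Thus (1) covers every diverging $g$ of smaller order than that at which the entropy saturates. We do not determine the constants for fixed $g$ or in the saturated range.

## 6 Consequences for Model Selection

Let $\delta_g$ be the positive solution of

$$\sqrt n\,\delta^2=J_g(\delta),\qquad J_g(\delta)=\int_0^\delta\{\log N_B(\mathcal P_{g,1},\epsilon)\}^{1/2}\,\mathrm d\epsilon.$$

Define the minimax redundancy by

$$R_n(g)=\inf_q\sup_{f\in\mathcal P_{g,1}}K(f^{\otimes n}\|q),$$

where $q$ ranges over the densities on $[0,1]^n$ and $K$ is the Kullback–Leibler divergence. We pass from entropy to redundancy by the standard argument (cf. Yang & Barron (1999)).

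**Theorem 2.** *If $g\to\infty$ and $n/g^5\to\infty$, then both $n\delta_g^2$ and $R_n(g)$ are asymptotic to $g\log(n/g^5)$.*

*Proof.* Put $D=g\log(n/g^5)$. By Theorem 1, $\log N_\bullet(\mathcal P_{g,1},\epsilon)\sim D$ if $\epsilon^2=g/n$, or if $\epsilon^2=bD/n$ for any fixed $b>0$.

When $g^2\delta\to0$, monotonicity, Jensen's inequality, and the uniform error bound in Remark 3 give

$$\{J_g(\delta)/\delta\}^2=\log N_B(\mathcal P_{g,1},\delta)+O(g).$$

The left side is non-increasing in $\delta$. Comparing it with $n\delta^2$ at $\delta^2=bD/n$, for $b<1$ and for $b>1$, proves that $n\delta_g^2\sim D$.

To bound $R_n(g)$ from above, take $\epsilon^2=g/n$ and a minimal family of brackets. If $\sqrt f\in[l,u]$, then the density $q_u=u^2/\|u\|_2^2$ satisfies $\sqrt f\le(1+\epsilon)\sqrt{q_u}$ and $\|\sqrt f-\sqrt{q_u}\|_2\le2\epsilon$. Hence

$$K(f\|q_u)\le\int(f-q_u)^2/q_u\le36\epsilon^2.$$

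The uniform mixture of the densities $q_u^{\otimes n}$ gives $R_n(g)\le\log N_B+36g=(1+o(1))D$.

For the lower bound, take $\epsilon^2=4D/n$. There are $N_C(\mathcal P_{g,1},\epsilon)$ polygonal densities whose square roots are pairwise at least $\epsilon$ apart. Their pairwise Hellinger affinities are at most $1-\epsilon^2/2$. Maximum likelihood among them therefore errs with probability at most $N_Ce^{-n\epsilon^2/2}\to0$. Under the uniform prior on these densities, Fano's inequality shows that the mutual information between the density and the sample is at least $(1-o(1))D$. This information is a lower bound for $R_n(g)$. □

*Remark* 4. Lemma 7 of Nguyen & McLachlan (2017), which is a form of Massart (2007, Thm. 7.11), requires a penalty of at least a constant times $\delta_g^2$. Replacing $J_g$ by a majorant can only increase $\delta_g$. In the range of Theorem 2, the smallest penalty that this lemma allows thus has order exactly $(g/n)\log(n/g^5)$. The threshold printed in their equation (10) has order $g/n$ in this range, so it cannot follow from that lemma under any entropy bound. This is a limitation of global entropy and is not a lower bound for the Hellinger risk, for which localized arguments may do better.

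*Remark* 5. The lower bound on $R_n(g)$ applies to every procedure, since $R_n(g)$ is the minimax cumulative Kullback–Leibler risk of sequential prediction. For $g=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/5$, it is asymptotic to $1-5\alpha$ times the usual parameter-counting penalty $(g-\frac12)\log n$.
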